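# Loss of compactness in the exact penalty DCA for a polynomial problem with one linear integral constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the exact multidimensional penalty DCA in Banach spaces describes norm limit points of the iterates. We show that, even for polynomial data, it can be extended neither to the existence of such points nor to weak limit points. We construct a problem in $L^2(0,1;\mathbb R^{24})$ with a polynomial integral objective, box constraints and one linear integral constraint, on which the method has no norm limit points and converges weakly to a feasible non-critical point. This holds for the standard DC decomposition with any sufficiently large quadratic part, exactly solved subproblems, any penalty parameters not smaller than 1, and all feasible initial points uniformly close to a certain constant function. Without the integral constraint, the method converges in norm on every problem of this class. On each uniform grid our example yields convergence to a critical point, but these points have no norm limit points as the grid is refined.

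*2020 Mathematics Subject Classification.* 65K05, 90C26, 90C48, 49M37.

*Key words and phrases.* DCA, exact penalty function, integral functional, weak convergence, counterexample.

## 1. Introduction

Dolgopolik [6] introduced an exact penalty version of the DCA (Difference-of-Convex functions Algorithm) for problems with finitely many constraints in a Banach space, motivated by variational and optimal control problems. His convergence theorem says that, under mild assumptions, every feasible limit point of the iterates is critical. Limit points are taken in norm. A bounded sequence in an infinite dimensional space need not have any, so one would like to prove either that they exist or that weak limit points are critical too.

Polynomial data are the natural setting for such an improvement. In finite dimensions, the Łojasiewicz inequality forces bounded sequences of the DCA and related descent methods to converge under standard regularity assumptions [1, 10]. For the DCA in Hilbert spaces, the recent Łojasiewicz-type rate analysis in [9] uses a compactness assumption on the iterates.

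The closest results known to us concern the gradient flow of $\int F(u(t))\,dt$, with scalar $u$, under a constraint on the mean of $u$. Ball and Şengül [4] proved that its orbits are precompact in $L^2$. Park and Pego [11] showed that they need not converge, even for a quartic $F$. Their orbits still have limit points, all of which are equilibria, and they start from specially constructed, highly unstable initial data. Weak convergence without norm convergence is known in convex optimization [7, 8], where the weak limit is a solution. It also occurs in nonlocal models of fine structure whose energy has no minimizer [3].

We show that a single linear integral constraint can destroy compactness altogether. Our problem has an integrand $F(t,x)$ that is a polynomial of degree 8, box constraints, and an optimal solution. We use the standard DC decomposition with a sufficiently large quadratic part, solve the subproblems exactly, and allow any penalty parameters not smaller than 1. Then all assumptions of the convergence theorem in [6] hold. Nevertheless, the iterates have no norm limit points, and they converge weakly to a point that is not critical. This happens for all feasible initial points in an $L^\infty$ ball around a constant function. One constraint is the least possible number.

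The idea of swinging a Lagrange multiplier back and forth by releasing ever smaller portions of mass is due to Park and Pego [11]. They encode the schedule in the initial data. Here each portion selects the next one, which makes the process stable, and the swings drive a second mechanism that produces oscillations. Unlike [11], we use vector-valued functions, box constraints and an integrand depending on $t$.

Section 2 describes the class of problems and the method. The example is constructed in Section 3 and analysed in Section 4, which ends with the main result, Theorem 4.6. Section 5 treats its discretisations.

## 2. Polynomial integral problems and the exact penalty DCA

Let $\mu$ be either the Lebesgue measure on $(0,1]$ or the uniform probability measure $\mu_N$ on the grid $\{1/N,2/N,\dots,1\}$. In both cases $\mu((0,r])\le r$ for all $r>0$. Fix a polynomial $F(t,x)$ on $\mathbb R\times\mathbb R^d$, a compact box $K\subset\mathbb R^d$ and a vector $c\in\mathbb R^d$. In the space $X=L^2(\mu;\mathbb R^d)$ we study the problem

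$$
\begin{aligned}
&\text{minimize}\quad f_0(x)=\int F(t,x(t))\,d\mu\\
&\text{subject to}\quad f_1(x)=\int\langle c,x(t)\rangle\,d\mu=0,\qquad x\in A=\{x\mid x(t)\in K\ \text{a.e.}\}.
\end{aligned}\tag{$\mathcal P$}
$$

The values of $f_0$ outside $A$ are irrelevant. Take a smooth compactly supported function $\chi$ on $\mathbb R^d$ that equals 1 near $K$. Let $L>0$ bound the Hessian of $\chi F$ in $x$ for $t\in[0,1]$. For $0<\alpha<1/L$ we use the standard DC decomposition

$$
g_0(x)=\frac{\|x\|^2}{2\alpha},\qquad h_0(x)=g_0(x)-\int\chi(x(t))F(t,x(t))\,d\mu,\qquad g_1=f_1,\quad h_1=0. \tag{2.1}
$$

Both $g_0$ and $h_0$ are strongly convex and have Lipschitz gradients. Criticality in the sense of [6, Def. 2.4] takes the following form, where $N_A$ is the normal cone and $\nabla F=\nabla_xF$.

**Definition 2.1.** A feasible point $x_*$ is *critical* if $0\in\nabla F(\cdot,x_*)-\lambda c+N_A(x_*)$ for some $\lambda\in\mathbb R$.

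With exactly solved subproblems, Algorithmic Pattern 1 of [6] becomes

$$
x_{n+1}=\operatorname*{argmin}_{x\in A}\Big\{\frac1{2\alpha}\big\|x-x_n+\alpha\nabla F(\cdot,x_n)\big\|^2+\tau_n|f_1(x)|\Big\}. \tag{2.2}
$$

We allow any sequence $\tau_n\ge1$. This covers the penalty update of [6] with $\tau_0,\tau_{\max}\ge1$ and arbitrary scaling coefficients.

Theorem 4.5 of [6] assumes that the constraint violations are bounded, the penalty function is bounded below on $A$, and the subproblem tolerances tend to zero. It implies that feasible norm limit points are critical if $X$ is separable. It also gives $\|x_{n+1}-x_n\|\to0$ if $X$ is a Hilbert space and $h_0$ is strongly convex. All these assumptions hold here.

Without the integral constraint, the finite dimensional theory gives much more.

**Proposition 2.2.** *Let $c=0$ and $0<\alpha<1/L$. For every polynomial $F$ and every $x_0\in A$, the sequence (2.2) converges in norm to a critical point.*

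*Proof.* In this case $x_{n+1}(t)=\Pi_K\big(x_n(t)-\alpha\nabla F(t,x_n(t))\big)$, where $\Pi_K$ is the projection onto $K$. By [1, Thm. 5.3], a bounded projected gradient sequence with constant step $\alpha<1/L$ converges if the objective has an $L$-Lipschitz gradient and its restriction to the closed constraint set is semialgebraic. Hence $x_n(t)$ converges for a.e. $t$, and $x_n$ converges in $X$ by dominated convergence. The limit is a fixed point of the iteration, so it is critical. □

## 3. Construction of the example

Let $d=24$. A point of $\mathbb R^{24}$ consists of eight pairs $(s_k,u_k)$, $k\in\{1,\dots,6,+,-\}$, called *switches*, four real numbers $a,p,q,\xi$, and two complex numbers $y,z$. The box $K$ is given by

$$
s_k,u_k,\xi\in[0,1],\qquad p,q\in[0,2],\qquad a,\operatorname{Re}y,\operatorname{Im}y,\operatorname{Re}z,\operatorname{Im}z\in[-2,2].
$$

Put

$$
V(t,y,z)=\tfrac12|y|^2+\tfrac14(|z|^2-1)^2-\tfrac1{100}|y|^2\operatorname{Re}\big((1+it)y\bar z\big).
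$$

Fix $\varepsilon\in(0,1/100]$ such that $3\varepsilon(1+|V|)\le1/4$ on $[0,1]\times K$. Let $\delta\in(0,1/100]$ be a sufficiently small absolute constant. Define

$$
\begin{gathered}
W_0=u_1^2(1-u_2^2),\qquad W_1=u_3^2(1-u_4^2),\qquad W_2=u_5^2(1-u_6^2),\\
(\nu_1,\dots,\nu_6)=\Big(\delta^4,\frac{\delta^4}{64},\ t,\frac t{64},\ t^4,\frac{t^4}{64}\Big),\qquad \nu_+=\varepsilon W_1q^3,\qquad \nu_-=\varepsilon W_1p^3,\\
\sigma=\delta W_0+(u_+^2-u_-^2)W_2 .
\end{gathered}
$$

The data of our problem are $\langle c,x\rangle=p-q-a$ and

$$
\begin{aligned}
F={}&-\sum_k\Big(\nu_ks_k+u_k\big(s_k-\tfrac12\big)+u_k^2\Big)+\tfrac12(a^2+p^2+q^2)-\varepsilon a\sigma\\
&+\varepsilon p^3V(t,y,z)+\varepsilon q^3V(t,z,y)+\xi\big(|y|^2+|z|^2-10^{-6}\big).
\end{aligned}\tag{3.1}
$$

Let $\bar x\in K$ be the point with $y=1$ and all other coordinates zero. The following assumption is in force from now on.

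**Assumption 3.1.** One has $0<\alpha<\min\{1/L,1/100\}$ and $\tau_n\ge1$ for all $n$. The initial point is feasible, and $|x_0(t)-\bar x|\le\delta$ a.e.

The letter $C$ denotes absolute constants. They do not depend on $\delta,\alpha,\mu$ or $x_0$.

*Remark 3.2.* Informally, the example works as follows. Call $T_n=n\alpha$ the time. The constraint turns a positive mean of $\sigma$ into a pulse of $p$, and a negative mean into a pulse of $q$. The point $t$ observes these pulses through $W_1$ at times of order $1/t$. If it sees one, it contributes through $W_2$ to a pulse of the other kind at times of order $1/t^4$. The pulses therefore alternate forever. A pulse of $p$ moves the content of $y$ to $z$, a pulse of $q$ moves it back, and each transfer rotates it by the angle $\arctan t$.

We first write the iteration explicitly. Choose a Borel representative of $x_0$ with $x_0(t)\in K$ and $|x_0(t)-\bar x|\le\delta$ for every $t\in(0,1]$. Formula (3.2) below then defines the iterates for every $t$. A subscript $n$ means evaluation at $(t,x_n(t))$. Set

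$$
m_n=\varepsilon\int\sigma_n\,d\mu,\qquad w_n=\sup_t\max\{p_n(t),q_n(t)\},\qquad [r]_+=\max\{r,0\}.
$$

**Lemma 3.3.** *All iterates are feasible, satisfy $p_n,q_n,|a_n|\le1$, and obey*

$$
x_{n+1}(t)=\Pi_K\big(x_n(t)-\alpha\nabla F(t,x_n(t))+\alpha\lambda_nc\big),\qquad|\lambda_n|\le\tfrac12|m_n|+\tfrac14w_n^2. \tag{3.2}
$$

*Moreover, $a_{n+1}=(1-\alpha)a_n+\alpha(\varepsilon\sigma_n-\lambda_n)$ and*

$$
\begin{aligned}
p_{n+1}&=\big[(1-\alpha)p_n+\alpha(\kappa_nm_n+R_n)\big]_+,\\
q_{n+1}&=\big[(1-\alpha)q_n+\alpha(-\kappa_nm_n+R'_n)\big]_+,
\end{aligned}\tag{3.3}
$$

*where $\kappa_n\in[1/3,1/2]$ does not depend on $t$ and $|R_n(t)|,|R_n'(t)|\le w_n^2/2$. In particular,*

$$
w_{n+1}\le(1-\alpha/2)w_n+\alpha|m_n|/2. \tag{3.4}
$$

*Proof.* Suppose that $x_n$ is feasible and $p_n,q_n,|a_n|\le1$. By the choice of $\varepsilon$, the functions $P=p_n-\partial_pF$ and $Q=q_n-\partial_qF$ are bounded in modulus by $w_n^2/4$. Also $|\varepsilon\sigma_n|\le1/50$.

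For $|\lambda|\le1$, let $x(\lambda)$ be the right-hand side of the recursion (3.2) with $\lambda$ in place of $\lambda_n$. The projection does not affect $a$, and it can truncate $p$ and $q$ only at zero. Since $f_1(x_n)=0$,

$$
\frac{f_1(x(\lambda))}{\alpha}=\lambda-m_n+\int\Big(\max\Big\{\lambda+P,-\frac{1-\alpha}\alpha p_n\Big\}-\max\Big\{-\lambda+Q,-\frac{1-\alpha}\alpha q_n\Big\}\Big)d\mu .
$$

If $P$ and $Q$ are replaced by zero, the integrand lies between $\lambda$ and $2\lambda$. Thus the right-hand side is within $w_n^2/2$ of $\lambda/\kappa-m_n$ for some $\kappa=\kappa(\lambda)\in[1/3,1/2]$. It is continuous in $\lambda$ and has opposite signs at $\pm1$. Hence it has a zero $\lambda_n$, and $|\lambda_n-\kappa_nm_n|\le w_n^2/4$ with $\kappa_n=\kappa(\lambda_n)$.

The point $x(\lambda_n)$ minimizes over $A$ the quadratic term of (2.2) minus $\lambda_nf_1$. We have $-\lambda_nf_1\le\tau_n|f_1|$, with equality at this point. Therefore $x_{n+1}=x(\lambda_n)$. The remaining assertions, including $p_{n+1},q_{n+1},|a_{n+1}|\le1$, follow by substitution. □

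Thus (2.2) coincides with the projected gradient method on the feasible set, whatever the penalty updates are.

## 4. Convergence analysis

We begin with the switches. Put $n_*=\lceil1/(20\alpha)\rceil$, so that $0.05\le T_{n_*}\le0.06$, where $T_n=n\alpha$.

**Lemma 4.1.** *Fix $t$ and a switch $(s,u)$ with rate $\nu$. Then:*

1. *$u_n\le\delta$ for $n\le n_*$, and $u_{n_*}=0$;*
2. *if $n\ge n_*$ and $\sum_{l<n}\alpha\nu_l\le1/4$, then $u_n=0$;*
3. *if $\sum_{l<n}\alpha\nu_l\ge1$, then $u_{n'}=1$ whenever $T_{n'}\ge T_n+2$;*
4. *the sequences $s_n$ and $u_n$ converge.*

*Proof.* The expression $\varepsilon a\sigma+\nu_+s_++\nu_-s_-$ depends on $u$ only through $u^2$. Its derivative in $u$ is at most $4\varepsilon u$ in modulus. Therefore

$$
s_{n+1}=\min\{1,s_n+\alpha(\nu_n+u_n)\},\qquad u_{n+1}=\Pi_{[0,1]}\big(u_n+\alpha(k_nu_n+s_n-\tfrac12)\big),
$$

where $k_n\in[1,3]$ and $\nu_n\in[0,1]$. For $n\le n_*$ we have $s_n\le\delta+2T_n\le0.13$. Induction gives $u_n\le[\delta-T_n/4]_+$, which proves (1).

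After $n_*$, the variable $u$ stays at zero as long as $s\le1/2$. During this period $s_n\le2\delta+\sum_{l<n}\alpha\nu_l$, which proves (2). Under the assumption of (3), $s$ equals 1 from index $n$ on, so $u$ grows by at least $\alpha/2$ per step until it reaches 1. Finally, $s_n$ is nondecreasing. Either it never exceeds $1/2$ and $u_n=0$ for $n\ge n_*$, or $u_n$ eventually equals 1. □

Let $W$ be $W_0$, $W_1$ or $W_2$, and let $\nu$ be $\delta^4$, $t$ or $t^4$, respectively. The lemma shows that for $n\ge n_*$

$$
W_n=0\ \text{ unless }\ \tfrac14<\nu T_n<256,\qquad W_n=1\ \text{ if }\ 4\le\nu T_n\le16. \tag{4.1}
$$

For $j\ge0$ introduce the scales

$$
\theta_j=\delta^{4^j},\quad \ell_j=16^{1-4^j}\theta_j,\quad r_j=16^{4^j-1}\theta_j,\quad B_j=\frac1{4r_j^4},\quad E_j=\frac{256}{\ell_j^4},
$$

and put $G_j=[\ell_j,r_j]$. Then $\ell_{j+1}=\ell_j^4/4096$ and $r_{j+1}=4096r_j^4$. If $\delta\le16^{-100}$, then $\theta_j^{1.01}\le\ell_j\le r_j\le\theta_j^{0.99}$. Consequently, for sufficiently small $\delta$ and all $j$,

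$$
2E_j<B_{j+1},\qquad e^{-B_j/4}\le r_j^2\le\frac{\varepsilon\theta_j}{100},\qquad 2E_jr_j^6\le\theta_j. \tag{4.2}
$$

The *$j$-th epoch* is the set $\mathcal N_j=\{n\mid B_j\le T_n<B_{j+1}\}$, and $n_j$ is its first element. In this epoch we write $(v_n,\tilde v_n)=(p_n,q_n)$ if $j$ is even, and $(v_n,\tilde v_n)=(q_n,p_n)$ if $j$ is odd. Let $\operatorname{osc}v_n=\sup_tv_n-\inf_tv_n$.

The next lemma shows that $\tilde v_n$ is negligible and that $v_n$ is almost independent of $t$.

**Lemma 4.2.** *One has $w_n\le2\delta e^{-T_n/2}$ for $n\le n_0$. For $n\in\mathcal N_j$ one has $(-1)^j\sigma_n\ge0$, $|m_n|\le r_j$ and $w_n\le r_j$. If $j\ge1$, then $\sigma_n$ vanishes outside $G_j$. Moreover,*

$$
\sum_{n\in\mathcal N_j}\alpha\sup_t\tilde v_n^3\le2\theta_j,\qquad\sum_{n\in\mathcal N_j}\alpha(\operatorname{osc}v_n)^3\le2\theta_j. \tag{4.3}
$$

*Proof.* We prove the following assertion by induction on $n\ge n_*$:

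(H) *$u_{+,n}(t)=0$ unless $t\in G_j$ for an even $j\ge2$, and $u_{-,n}(t)=0$ unless $t\in G_j$ for an odd $j$.*

It holds for $n=n_*$. Suppose that it holds up to some index. We first derive the estimates of the lemma up to that index.

By (4.1), $W_{0,n}\ne0$ implies $B_0<T_n<E_0$. Likewise, $W_{2,n}(t)\ne0$ with $t\in G_j$ implies $B_j<T_n<E_j$. These time intervals are disjoint. Hence (H) gives the assertions about $\sigma_n$, and $|m_n|\le r_j$ follows from $\mu(G_j)\le r_j$ and $r_0=\delta$. It also gives $m_n=0$ when $n\ge n_*$ and $T_n$ lies in none of these intervals.

For $n<n_*$ we have $|m_n|\le\delta$ by Lemma 4.1(1). Thus (3.4) yields $w_n\le2\delta e^{-T_n/2}$ for $n\le n_0$. In particular, $w_{n_0}\le r_0^2$.

Suppose that $w_{n_j}\le r_j^2$. By (3.4), $w_n\le r_j$ throughout $\mathcal N_j$. Then (3.3) and the sign of $m_n$ give

$$
\tilde v_{n+1}\le(1-\alpha)\tilde v_n+\alpha r_j^2,\qquad\operatorname{osc}v_{n+1}\le(1-\alpha)\operatorname{osc}v_n+\alpha r_j^2
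$$

within the epoch. So both quantities stay at most $r_j^2$. Since $m_n=0$ from time $E_j$ to the end of the epoch,

$$
w_n\le r_je^{-(T_n-E_j-1)/2}\le e^{-T_n/4}\qquad\text{if }T_n\ge2E_j,\ n\le n_{j+1}. \tag{4.4}
$$

In particular, $w_{n_{j+1}}\le r_{j+1}^2$, and the argument continues in the next epoch. In each sum in (4.3), the terms with $T_n<2E_j$ contribute at most $2E_jr_j^6\le\theta_j$. Over the remaining terms, $\sum\alpha w_n^3\le2e^{-3B_j/4}\le\theta_j$ by (4.4). This proves (4.3).

It remains to verify (H) at the next index. Let $t$ belong to no $G_j$ with odd $j$. If $B_j\le T_n<2E_j$ and $W_{1,n}(t)\ne0$, then (4.1) gives

$$
t\in\Big(\frac1{8E_j},\frac{256}{B_j}\Big)=\Big(\frac{\ell_j^4}{2048},1024r_j^4\Big)\subset G_{j+1}.
$$

For even $j$ this is excluded, so these indices contribute nothing to $\sum\alpha\nu_{-,n}=\varepsilon\sum\alpha W_{1,n}p_n^3$. By the estimates above, all other indices together contribute at most $C\delta^3+2\sum_j\theta_j\le1/4$. Lemma 4.1(2) shows that $u_-(t)$ is still zero at the next index. The argument for $u_+$ is the same, with the parities exchanged. □

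We next show that the pulses do occur. Put $I_j=[\theta_j,1.1\theta_j]$, and let $J$ be the least $j\ge1$ with $\mu(I_j)<\theta_j/20$. For the Lebesgue measure $J=\infty$.

**Lemma 4.3.** *For $0\le j<J$ and all $t$ one has $\sum_{n\in\mathcal N_j}\alpha\varepsilon v_n(t)^3\ge\theta_j^{-1/2}$.*

*Proof.* We show by induction on $j<J$ that

$$
(-1)^jm_n\ge\varepsilon\theta_j/20\qquad\text{if }4\le\theta_j^4T_n\le8. \tag{4.5}
$$

These indices belong to $\mathcal N_j$. For $j=0$ the inequality holds because $W_{0,n}=1$ and $\sigma_n=\delta$.

Assume (4.5). By (3.3) and (4.2), $v_{n+1}\ge(1-\alpha)v_n+\alpha\varepsilon\theta_j/100$ for these indices. Hence $v_n\ge\varepsilon\theta_j/200$ when $5\le\theta_j^4T_n\le8$. For small $\delta$ it follows that

$$
\sum_{5\le\theta_j^4T_n\le8}\alpha\varepsilon v_n^3\ge2\theta_j^{-4}\varepsilon\Big(\frac{\varepsilon\theta_j}{200}\Big)^3\ge\theta_j^{-1/2}. \tag{4.6}
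$$

This is the required bound for $j$.

Now let $t\in I_{j+1}$. Since $\theta_{j+1}=\theta_j^4$, relation (4.1) gives $W_{1,n}(t)=1$ for all indices in (4.6). By Lemma 4.1(3), the switch with sign $(-1)^{j+1}$ has $u_n(t)=1$ once $T_n\ge8\theta_j^{-4}+3$. If $4\le\theta_{j+1}^4T_n\le8$, then $4\le t^4T_n\le16$, so $W_{2,n}(t)=1$. Thus $(-1)^{j+1}\sigma_n$ equals 1 on $I_{j+1}$, and it is nonnegative elsewhere by Lemma 4.2. This proves (4.5) for $j+1$ whenever $j+1<J$. □

If $\mu=\mu_N$, then $J$ is finite. The bound $\mu_N(I_J)\ge\theta_J/10-1/N$ gives

$$
r_{J+1}<\theta_J/20<1/N. \tag{4.7}
$$

The intervals $G_j$ with $j>J$ then contain no grid points. Hence $m_n=0$ for $T_n\ge E_J$, and (4.4) with $j=J$ holds for all $T_n\ge2E_J$. In this case we redefine the last epoch as $\mathcal N_J=\{n\mid n\ge n_J\}$. The bounds $w_n\le r_J$ and (4.3) remain valid for it.

We turn to the effect of a pulse on $y$ and $z$. For $\zeta=(Y,Z)\in\mathbb C^2$ and $b\in[1/100,1/50]$ put

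$$
U_b(\zeta)=\tfrac12|Y|^2+\tfrac14(|Z|^2-1)^2-b|Y|^2\operatorname{Re}(Y\bar Z),\qquad D(\zeta)=|Y|+\big||Z|-1\big|.
$$

Let $\zeta^b(S)$ solve $\zeta'=-\nabla U_b(\zeta)$ with $\zeta(0)=(1,0)$. This solution is real and satisfies

$$
Y'=-Y+3bY^2Z,\qquad Z'=Z(1-Z^2)+bY^3.
$$

The rectangle $[0,1]\times[0,3/2]$ is invariant, so $e^{-S}\le Y\le e^{-S/2}$. Whenever $Z\le1$ we have $Z'\ge e^{-3S}/100$, and hence $Z\ge1/400$ for $S\ge1$. Comparison with $Z'=Z(1-Z^2)$, together with the decay of $Y$, shows that $Z\to1$. Thus

$$
|\zeta^b(S)|\ge\tfrac1{400},\qquad\zeta^b(S)\to(0,1)\ \text{ as }S\to\infty,\text{ uniformly in }b. \tag{4.8}
$$

**Lemma 4.4.** *There is an absolute constant $\Delta_0>0$ with the following property. Let a finite or infinite sequence satisfy $\zeta_{k+1}=\zeta_k-\rho_k\nabla U_b(\zeta_k)+\eta_k$, where*

$$
|\zeta_0-(1,0)|\le\Delta,\qquad0\le\rho_k\le\Delta,\qquad H:=\sum_k|\eta_k|\le\Delta\le\Delta_0 .
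$$

*Put $S_k=\sum_{l<k}\rho_l$. Then for all $k$*

$$
|\zeta_k-\zeta^b(S_k)|\le C\Delta,\qquad D(\zeta_k)\le C\big(e^{-S_k/2}+H\big).
$$

*Proof.* Let $\mathcal U=\{D\le1/10\}$. For $\zeta\in\mathcal U$ and $0\le\rho\le1/10$,

$$
D\big(\zeta-\rho\nabla U_b(\zeta)\big)\le(1-\rho/2)D(\zeta). \tag{4.9}
$$

Indeed, without the last term of $U_b$ the step multiplies $|Y|$ by $1-\rho$, and multiplies $|Z|-1$ by $1-\rho|Z|(1+|Z|)\in[0,1-\rho]$. The last term changes $D$ by at most $\rho b(3|Y|^2|Z|+|Y|^3)\le\rho D/2$. Passing to the limit of small steps, we see that the gradient flow $\Phi_\rho$ satisfies $D(\Phi_\rho\zeta)\le e^{-\rho/2}D(\zeta)$ on $\mathcal U$.

For $\zeta,\hat\zeta\in\mathcal U$ we also have $|\nabla U_b(\zeta)|\le CD(\zeta)$ and

$$
\langle\nabla U_b(\zeta)-\nabla U_b(\hat\zeta),\zeta-\hat\zeta\rangle\ge-C\big(D(\zeta)+D(\hat\zeta)\big)|\zeta-\hat\zeta|^2. \tag{4.10}
$$

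To see this, note that the first term of $U_b$ is convex and the Hessian of the third is $O(|Y|)$. The second term contributes exactly

$$
\tfrac12(|Z|^2+|\hat Z|^2-2)|Z-\hat Z|^2+\tfrac12(|Z|^2-|\hat Z|^2)^2.
$$

By (4.8), there is $S_*$ such that $D(\zeta^b(S))\le1/40$ for all $S\ge S_*$ and all $b$. Let $k_*$ be the first index with $S_k\ge S_*$, if there is one. The usual error estimate for Euler's method on a bounded interval proves the lemma up to $k_*$, or for all $k$ if $k_*$ does not exist. For small $\Delta_0$ it also gives $D(\zeta_{k_*})\le1/20$.

Write $D_k=D(\zeta_k)$. By (4.9) and induction, for $k\ge k_*$ we have $\zeta_k\in\mathcal U$ and

$$
D_{k+1}\le(1-\rho_k/2)D_k+2|\eta_k|.
$$

This proves the second estimate and shows that $\sum_{k\ge k_*}\rho_kD_k\le C$.

Finally, let $e_k=|\zeta_k-\zeta^b(S_k)|$. We have $|\zeta_{k+1}-\Phi_{\rho_k}\zeta_k|\le C\rho_k^2D_k+|\eta_k|$. Applying (4.10) to two flow lines gives

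$$
e_{k+1}\le\exp\big(C\rho_k(D_k+e^{-S_k/2})\big)e_k+C\rho_k^2D_k+|\eta_k|,\qquad k\ge k_*.
$$

The exponents have sum at most $C$, and the additive terms have sum at most $C\Delta$. Hence $e_k\le C\Delta$. □

Put $\omega(t)=\arctan t$ and $\theta_{-1}=\delta$.

**Lemma 4.5.** *One has $|y_n(t)|^2+|z_n(t)|^2\ge2\cdot10^{-6}$ for all $n,t$, and $\xi_n=0$ for $n\ge n_0$. There are Borel functions $\vartheta_j$, one for each epoch, with $\vartheta_0=0$ and*

$$
|\vartheta_{j+1}-\vartheta_j-\omega|\le C\theta_{j-1}\qquad(j<J), \tag{4.11}
$$

*such that for every $n\in\mathcal N_j$*

$$
\sup_t\big|(y_n(t),z_n(t))-e^{i\vartheta_j(t)}\Gamma_n(t)\big|\le\beta_j\quad\text{for some }\Gamma_n\in\mathcal K. \tag{4.12}
$$

*Here $\beta_j\to0$, the set $\mathcal K\subset C([0,1];\mathbb C^2)$ is compact, and neither depends on $\mu$.*

*Proof.* First let $n\le n_0$. As long as $(y_n,z_n)$ stays within $1/4$ of $(1,0)$, we have $\xi_n\le[\delta-T_n/2]_+$. The total displacement of $(y,z)$ is then at most $C\sum\alpha(\xi_n+w_n^3)\le C\delta$. So $(y_n,z_n)$ stays within $C\delta$ of $(1,0)$ up to $n_0$, and $\xi_{n_0}=0$.

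Suppose that $\vartheta_j$ has been defined. In the $j$-th epoch introduce $\zeta_n=(Y_n,Z_n)$ by

$$
\big(e^{i\vartheta_j}Y_n,\ e^{i(\vartheta_j+\omega)}Z_n\big)=\begin{cases}(y_n,z_n),&j\text{ even},\\(z_n,y_n),&j\text{ odd}.\end{cases}
$$

This isometry turns the copy of $V$ multiplied by $\varepsilon v_n^3$ in (3.1) into $U_b$, with $b=b(t)=\sqrt{1+t^2}/100$. Our induction hypothesis is that $\xi_{n_j}=0$ and $|\zeta_{n_j}-(1,0)|\le C_1\theta_{j-1}$, where $C_1$ is a sufficiently large absolute constant. It holds for $j=0$.

As long as $\xi_n=0$ and the projection does not affect $y$ and $z$, the sequence $\zeta_n$ satisfies the recursion of Lemma 4.4 with

$$
\rho_n=\alpha\varepsilon v_n^3\le\theta_j,\qquad|\eta_n|\le C\alpha\tilde v_n^3.
$$

By (4.3), $H\le C\theta_j$. Lemma 4.4 with $\Delta=C_1\theta_{j-1}$ yields

$$
\big|\zeta_n(t)-\zeta^{b(t)}(S_n(t))\big|\le CC_1\theta_{j-1},\qquad S_n(t)=\sum_{l=n_j}^{n-1}\alpha\varepsilon v_l(t)^3. \tag{4.13}
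$$

For small $\delta$, this and (4.8) give $|y|,|z|<2$ and $|y|^2+|z|^2\ge2\cdot10^{-6}$ at each new point before projection. So the projection remains inactive and $\xi$ remains zero. Hence (4.13) holds throughout the epoch, and also at $n_{j+1}$ if $j<J$.

Let $j<J$. By Lemmas 4.3 and 4.4,

$$
D(\zeta_{n_{j+1}})\le C\big(\exp(-\theta_j^{-1/2}/2)+H\big)\le C\theta_j,
$$

with a constant independent of $C_1$. Set $\vartheta_{j+1}=\vartheta_j+\omega+\operatorname{Arg}Z_{n_{j+1}}$. In the coordinates of the next epoch, the distance to $(1,0)$ is at most $D(\zeta_{n_{j+1}})$, which closes the induction. The second component of $\zeta^b$ is real and nonnegative, so (4.13) gives (4.11).

It remains to prove (4.12). By Minkowski's inequality and (4.3),

$$
\big|S_n(t)^{1/3}-S_n(1)^{1/3}\big|\le(2\theta_j)^{1/3}.
$$

By (4.8), the map $(b,r)\mapsto\zeta^b(r^3)$ is uniformly continuous for $r\ge0$ and extends continuously to $r=\infty$. We may therefore replace $S_n(t)$ in (4.13) by $S_n(1)$, at the cost of an error tending to zero as $j\to\infty$. Take for $\mathcal K$ the set of functions

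$$
t\mapsto\big(Y^{b(t)}(S),\,e^{i\omega(t)}Z^{b(t)}(S)\big),\qquad S\in[0,\infty],
$$

where $\zeta^b=(Y^b,Z^b)$, together with the same functions with their components exchanged. This set is a union of two continuous images of $[0,\infty]$, so it is compact. □

We can now prove the main result.

**Theorem 4.6.** *Let $\mu$ be the Lebesgue measure, and consider problem $(\mathcal P)$ with the data of Section 3 and the decomposition (2.1). Let $0<\alpha<\min\{1/L,1/100\}$, let $\tau_n\ge1$, and let $x_0$ be any feasible point with $\|x_0-\bar x\|_\infty\le\delta$. Then the sequence (2.2) consists of feasible points and has the following properties:*

1. *it converges weakly to a feasible point $x_*$;*
2. *$\|x_n-x_*\|\ge10^{-3}$ for all $n$, so it has no norm limit points;*
3. *the point $x_*$ is not critical.*

*Proof.* 1. The switches converge pointwise by Lemma 4.1. By Lemmas 3.3 and 4.2, $w_n\to0$ and $\lambda_n\to0$. For each $t$, relation (4.1) gives $\sigma_n(t)=0$ for large $n$, so $a_n(t)\to0$. Also $\xi_n=0$ for $n\ge n_0$. Thus all coordinates other than $y$ and $z$ converge in $L^2$.

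By (4.11), $\vartheta_j-j\omega$ converges uniformly to a bounded function $\vartheta$. Hence, for $n\in\mathcal N_j$,

$$
(y_n,z_n)=e^{ij\omega}e^{i\vartheta}\Gamma_n+o(1)\quad\text{uniformly in }t.
$$

The Riemann–Lebesgue lemma, after the substitution $r=\arctan t$, shows that $\int_0^1e^{ij\omega}g\,dt\to0$ for every $g\in L^1$. This convergence is uniform on compact subsets of $L^1$. Since $\mathcal K$ is compact, $(y_n,z_n)$ converges weakly to zero. So $x_n$ has a weak limit $x_*$. It is feasible because the feasible set is closed and convex.

2. The point $x_*$ has $y=z=0$, so the inequality follows from Lemma 4.5. Any norm limit point would have to equal $x_*$.

3. At $x_*$ we have $\xi=0$ and $\partial_\xi F=-10^{-6}$. Increasing $\xi$ is a feasible direction along which $f_0$ has a negative derivative. This is incompatible with Definition 2.1. □

*Remark 4.7.* (i) The problem has an optimal solution. Indeed, by measurable selection the set $\{(f_0(x),f_1(x))\mid x\in A\}$ is the integral of a bounded closed-valued map into $\mathbb R^2$, and such integrals are compact [2]. The constraint is also regular. Since $f_1$ takes the values $\pm1$ on the convex set $A$, every $x\in A$ is within $\operatorname{diam}(A)|f_1(x)|$ of the feasible set. So the error bound assumed in [6, Thm. 2.2] holds globally.

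(ii) Adding a multiple of $\|x\|^2$ to both $g_0$ and $h_0$, as in [6, Remark 4.6], only decreases $\alpha$, so it does not help. Neither do the steering rules of [5] with initial penalty at least 1, since they solve (2.2) with nondecreasing $\tau_n$.

## 5. Discretised problems

The failure cannot be avoided by discretising the problem, running the method to convergence and then refining the grid. We identify a function on the grid of $\mu_N$ with the step function $t\mapsto x(\lceil Nt\rceil/N)$.

**Theorem 5.1.** *Let $\alpha$ and $\tau_n$ be as in Theorem 4.6. For each $N$, the sequence (2.2) for the data of Section 3, with $\mu=\mu_N$ and $x_0=\bar x$, converges to a critical point $x^N$ of the discretised problem. The sequence $\{x^N\}$ has no norm limit points in $L^2(0,1;\mathbb R^{24})$. All its weak limit points are feasible and non-critical for the original problem.*

*Proof.* Fix $N$. As noted after (4.7), $m_n$ is eventually zero and $w_n$ decays exponentially. The steps of $(y_n,z_n)$ are at most $C\alpha w_n^3$ for $n\ge n_0$, so these coordinates converge. The others converge as in Theorem 4.6. Passing to the limit in (3.2) shows that the limit $x^N$ is critical.

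By (4.7), $J=J(N)\to\infty$ as $N\to\infty$. For $J\ge2$ the interval $I_{J-1}$ contains a grid point, so $1.1\theta_{J-1}\ge1/N$. Hence $J/N\to0$. Summing (4.11) gives $|\vartheta_J-J\omega|\le C\delta$.

Let $n\to\infty$ in (4.12). The set $\mathcal K$ is compact and therefore equicontinuous, so the step functions satisfy

$$
\sup_t\big|(y^N(t),z^N(t))-e^{iJ\omega(t)}\Gamma^N(t)\big|\le C\delta+o(1)\qquad(N\to\infty)
$$

for some $\Gamma^N\in\mathcal K$. As in Theorem 4.6, $e^{iJ\omega}\Gamma^N$ converges weakly to zero.

Each $x^N$ is feasible for the original problem, and so is every weak limit point. Such a point has $\xi=0$ and $|y|^2+|z|^2\le C\delta^2<10^{-6}$ a.e. Increasing $\xi$ is again a feasible descent direction, so the point is not critical. It cannot be a norm limit point, because $|y^N|^2+|z^N|^2\ge2\cdot10^{-6}$ by Lemma 4.5. □

*Remark 5.2.* The dimension 24 has not been optimized, and the time scales of the example are far too long for numerical observation. Its stability concerns perturbations of the initial point in $L^\infty$. We make no claim about perturbations of $F$, or about initial points that are close to $\bar x$ only in $L^2$. We also leave open whether the same behaviour can occur without box constraints.
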